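# Bayesian Inference with Many Instruments When the First-Stage Prior Is Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study Bayesian inference in a linear instrumental variables model with one endogenous regressor, whose coefficient lies in a compact interval. Errors are normal and homoscedastic, the concentration parameter is of order $n$, and the number of instruments may be proportional to $n$. The first-stage coefficients are fixed. They need not resemble a draw from the prior or be consistently estimable. I show that credible intervals have correct asymptotic coverage under three conditions: the prior is symmetric and leaves the overall scale of the first stage free, it detects that the instruments are relevant, and differences between posterior draws of the first stage are asymptotically orthogonal. All three hold automatically for a large class of hierarchical priors with log-concave or independent components, once a random effects term is added. For these priors the intervals are asymptotically never longer than those based on limited information maximum likelihood. They match the intervals based on the infeasible optimal instrument if the prior has enough mass near the true first stage. Without the third condition, the posterior still concentrates at the root-$n$ rate, and in the limit its expected variance is at least the mean squared error of its mean.

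**Keywords:** Instrumental Variables, Many Instruments, Incidental Parameters, Integrated Likelihood, Shrinkage Priors, Bernstein–von Mises Theorem, Misspecification.

## 1 Introduction

This paper asks which priors on the first-stage coefficients give valid frequentist inference in a linear instrumental variables model with many instruments. There is one endogenous regressor, its coefficient $\beta$ lies in a compact interval, and the errors are normal and homoscedastic. As in Bekker (1994), the number of instruments may be proportional to the sample size $n$, and the concentration parameter is of order $n$.

Chamberlain and Imbens (2004) proposed integrating out the first-stage coefficients against a normal random effects prior with unknown variance. Kolesár (2018) explained why this works when the coefficients are fixed. The prior is invariant to rotations of the instruments. The integrated likelihood peaks at the limited information maximum likelihood (LIML) estimator, and its curvature delivers the many-instrument variance of LIML.

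That argument does not extend to the priors one would use to improve on LIML, such as lasso, horseshoe or model averaging priors, because they are not rotation invariant. Kolesár (2018) remarks that shrinkage can bring efficiency gains under further assumptions on the model. If those assumptions fail, general theory gives no reason to trust the posterior, since misspecified posteriors typically have the wrong spread (Kleijn and van der Vaart, 2012).

I show that rotation invariance is not needed. The symmetry that matters is one-dimensional: the prior should be nearly unchanged when all first-stage coefficients are multiplied by a common constant. A half-Cauchy global scale achieves this for any symmetric prior. For such priors I derive four results, each assuming or proving that the prior detects the relevance of the instruments.

First, I prove a Bernstein–von Mises theorem. Suppose that differences between posterior draws of the first stage are asymptotically orthogonal, which I call the overlap condition. Then the posterior of $\beta$ is asymptotically normal, and its variance equals the sampling variance of its center. The posterior of the first stage may be inconsistent, and the true first stage may lie outside the support of the prior. The rate in the scale condition cannot be relaxed.

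Second, I prove the overlap condition for hierarchical priors that mix $e^{o(n)}$ components, each of which is log-concave or has independent coordinates in some orthonormal basis. No restriction is placed on the direction of the true first stage.

Third, I show that adding a random effects term to such a prior gives intervals that are valid and asymptotically never longer than the LIML intervals. If the prior also has mass $e^{-o(n)}$ near the true first stage, the intervals are as short as those based on the optimal instrument. Assumptions such as sparsity therefore determine the size of the gain from shrinkage, but are not needed for validity.

Fourth, I drop the overlap condition, and with it every restriction on the shape of the prior. In the limit, the expected posterior variance is still at least the mean squared error of the posterior mean.

The paper relates to two literatures. The first concerns instrumental variables and incidental parameters. Giannone, Lenza and Primiceri (2025) obtain frequentist validity with an uninformative prior on the concentration parameter; they cover weak instruments, which I do not. Hahn and Lopes (2014) use horseshoe priors with a half-Cauchy global scale and report close to nominal coverage in a simulation. I condition on the part of the regressor that is independent of the structural error, as do Kleibergen (2002) and Moreira (2003). Lindsay (1985) observed that a working prior can improve a conditional score without biasing it, and Zhao et al. (2019) apply this idea to many instruments. Van der Vaart (1996) obtains efficient estimators in errors-in-variables models with i.i.d. incidental parameters, and Belloni et al. (2012) estimate the optimal instrument under sparsity. What is new here is that the ordinary posterior, with no correction to its center or spread, is calibrated when the prior is wrong.

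The second literature concerns semiparametric Bernstein–von Mises theorems (Bickel and Kleijn, 2012; Castillo, 2012). My scale condition is a version of Castillo's requirement that the prior be insensitive to shifts in a least favorable direction. Those theorems need the posterior of the nuisance parameter to be consistent, which generally fails here. The proofs also borrow from other areas. The second result combines a Gaussian change of variables (Ramer, 1974) with an information bound on selection bias (Russo and Zou, 2016). The fourth uses identities of the type found for spin glasses by Ghirlanda and Guerra (1998) and Aizenman and Contucci (1998).

Section 2 describes the model and the priors. Section 3 establishes validity, and Section 4 considers efficiency. Section 5 drops the overlap condition. Section 6 concludes. Proofs are in the appendix.

## 2 Setup

This section states the assumptions and rewrites the integrated likelihood in a form that shows the role of the scale.

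### 2.1 Model and assumptions

We observe outcomes $y\in\mathbb R^n$, an endogenous regressor $x\in\mathbb R^n$, and a non-random $n\times k$ matrix of instruments $Z$ of rank $k$. Let $\mathcal Z$ be its column space, $P$ the projection onto $\mathcal Z$, and $M=I_n-P$. The researcher's model is
$$
y=m\beta+v_1,\qquad x=m+v_2,\qquad m=Z\pi\in\mathcal Z,\qquad (v_{1i},v_{2i})\ \text{i.i.d. }\mathcal N(0,\Omega). \tag{1}
$$
Exogenous regressors with flat priors on their coefficients are removed by expressing the data in an orthonormal basis of their orthogonal complement. Thus $n$ is the sample size less the number of such regressors, which may be large.

The first result needs only part of (1) to be true.

**Assumption E (Errors).** There are constants $\beta_0$, $\gamma_0$ and $\sigma_0>0$ such that
$$
\xi=(y-x\beta_0)/\sigma_0\qquad\text{and}\qquad X=x-\gamma_0(y-x\beta_0)
$$
are independent, and $\xi\sim\mathcal N(0,I_n)$. For some constant $C_0$, with probability approaching one, $\|X\|^2\le C_0n$ and $\|MX\|^2\ge n/C_0$.

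The vector $X$ may be nonlinear in the instruments, heteroscedastic and dependent. The remaining results use the standard normal model.

**Assumption MI (Many instruments).** Assumption E holds with $X=m_0+u$ and $u\sim\mathcal N(0,\omega_0I_n)$, where $\omega_0>0$ is constant and $m_0\in\mathcal Z$ is non-random. Also $\|m_0\|^2/n\to\Xi\in(0,\infty)$ and $k/n\to\alpha\in[0,1)$.

Under Assumption MI, $\sqrt n(\hat\beta_{\rm liml}-\beta_0)$ has asymptotic variance (Bekker, 1994; Kolesár, 2018)
$$
\mathcal V_{\rm liml}=\frac{\sigma_0^2}{\Xi}\Big(1+\frac{\alpha}{1-\alpha}\,\frac{\omega_0}{\Xi}\Big). \tag{2}
$$

### 2.2 Priors

Throughout, $(\beta,\Omega)$ has a fixed proper prior with a continuous positive density on $B\times\{\Omega\succ0\}$, where $B$ is a compact interval with $\beta_0$ in its interior. Independently, $m$ has a prior $\Pi$ on $\mathcal Z$, which may depend on $n$ and $Z$.

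**Assumption FS (Free scale).** $\Pi$ is symmetric under $m\mapsto-m$. For some $K_n=o(\sqrt n)$, $\Pi(cA)\le e^{K_n|\log c|}\,\Pi(A)$ for all $c>0$ and all Borel sets $A$.

If $m=c_1m^\circ$, with $c_1$ half-Cauchy and $m^\circ$ any independent symmetric random vector, the assumption holds with $K_n=1$.

**Assumption R (Relevance).** For some $c_0>0$, with probability approaching one,
$$
R_n(X)=\int\big(\|X\|/\|X-m\|\big)^n\,\Pi(dm)\ge e^{c_0n}.
$$

Here $R_n$ is a Bayes factor against $m=0$, with the error variance maximized out. The prior must explain some fraction of the variation in $X$, but it need not come close to the true first stage.

**Assumption O (Overlap).** If $m^1,\dots,m^4$ are independent draws from the posterior, then $(m^1-m^2)'(m^3-m^4)/n\to0$ in probability.

Posterior draws may differ from each other by a distance of order $\sqrt n$. Assumption O asks only that no single direction carry a fixed share of such a difference. The quantity involved can be computed from the output of a posterior sampler.

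### 2.3 The integrated likelihood as a conditional likelihood

Let $\phi_\omega$ denote the $\mathcal N(0,\omega I_n)$ density. For the analysis, I use coordinates centered at the truth. Let $\tilde\Omega$ be the covariance matrix of $(\xi_i,X_i)$ implied by (1), and put
$$
q=1-\gamma_0(\beta-\beta_0),\quad \mu=qm,\quad t=\frac{\beta-\beta_0}{\sigma_0q},\quad \omega=\tilde\Omega_{22},\quad \rho=\frac{\tilde\Omega_{12}}{\omega},\quad s^2=\tilde\Omega_{11}-\rho^2\omega .
$$
Then $q=1/(1+\gamma_0\sigma_0t)$; the event $q=0$ has prior probability zero. Write $\theta=(t,\rho,s)$ and $\theta_0=(0,0,1)$, and let $p(\theta,\omega)$ be the induced prior density.

**Lemma 1.** *The likelihood of (1) is proportional to*
$$
\phi_\omega(X-\mu)\;\phi_{s^2}\big(\xi-t\mu-\rho(X-\mu)\big). \tag{3}
$$
*Let $\mathcal L(\theta,\omega)$ be its integral over $m\sim\Pi$. Under Assumptions E and FS, for every $n$, $\theta$ and $\omega$,*
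$$
\Big|\log E\big[\mathcal L(\theta,\omega)/\mathcal L(\theta_0,\omega)\mid X\big]\Big|\le K_n\big|\log|q|\big| .
$$

The bound tends to zero when $\beta-\beta_0=O(n^{-1/2})$. Conditionally on $X$, the integrated likelihood ratio then has mean close to one, as a correctly specified likelihood ratio would. The reason is that $\beta$ enters the first factor of (3) only by rescaling $m$, and the prior absorbs the rescaling. Misspecification is confined to that factor.

The first factor defines a *first-stage posterior*
$$
G(d\mu,d\omega)=\phi_\omega(X-\mu)\,\Pi(d\mu)\,w(\omega)\,d\omega\,/\,f(X).
$$
Here $f(X)$ is the normalizing constant, and $w$ is the probability density proportional to $p(\theta_0,\cdot)$ on a large compact interval $J$ specified in Appendix A. Write $\langle\cdot\rangle$ for expectation under $G$, and $\hat\mu=\langle\mu\rangle$. Let $\tilde\mu$ be the residual from regressing $\hat\mu$ on $r=X-\hat\mu$, and define
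$$
\mathcal I_n=\|\tilde\mu\|^2=\|X\|^2-\frac{(X'r)^2}{\|r\|^2},\qquad \hat\beta_n=\beta_0+\sigma_0\,\frac{\tilde\mu'\xi}{\mathcal I_n}. \tag{4}
$$
Since $\tilde\mu$ is a function of $X$, we have $\hat\beta_n\mid X\sim\mathcal N(\beta_0,\sigma_0^2/\mathcal I_n)$ exactly whenever $\mathcal I_n>0$. These objects are used only in the analysis. The researcher computes the ordinary posterior in model (1).

## 3 Validity of credible intervals

### 3.1 A Bernstein–von Mises theorem

**Theorem 1.** *Suppose Assumptions E, FS and R hold.*

*(i) For every $H_n\to\infty$, the posterior probability that $\sqrt n|\beta-\beta_0|>H_n$ converges to zero in probability.*

*(ii) With probability approaching one, $\mathcal I_n/n$ lies in a fixed compact subset of $(0,\infty)$. If Assumption O also holds, then*
$$
\big\|\text{posterior of }\beta-\mathcal N(\hat\beta_n,\sigma_0^2/\mathcal I_n)\big\|_{TV}\overset p\to0, \tag{5}
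$$
*and the coverage of equal-tailed credible intervals converges to the nominal level, both unconditionally and, in probability, conditionally on $X$.*

Asymptotically, the posterior acts as if $\tilde\mu$ were a single valid instrument. A poor prior gives a poor instrument and a long interval, but the coverage is unaffected. The next result shows that the rate in Assumption FS is sharp.

**Proposition 1.** *Let $\Pi$ be symmetric, and let $\log\|m\|$ be independent of $m/\|m\|$, with density at $l$ proportional to $\exp(-b\sqrt n\,|l-\log n|)$ for some $b>0$. The inequality in Assumption FS then holds with $K_n=b\sqrt n$. Under Assumptions E, R and O, (5) holds with $\hat\beta_n$ replaced by $\hat\beta_n+K_n\gamma_0\sigma_0^2/\mathcal I_n$. If $\gamma_0\ne0$, equal-tailed credible intervals undercover asymptotically.*

The shift has the form of the bias of two-stage least squares with $K_n$ instruments.

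### 3.2 Hierarchical shrinkage priors

I now verify the assumptions of Theorem 1 for a large class of priors.

**Assumption H (Hierarchical prior).** $m=c_1m^\circ+c_2\zeta$, where the four variables are independent and satisfy the following.

1. $\zeta\sim\mathcal N(0,P)$, $c_1$ is half-Cauchy, and $c_2$ is either half-Cauchy or identically zero.
2. $m^\circ$ is symmetric, and $\Pr(\|m^\circ\|\le n^C)\ge1/C$ for a constant $C$.
3. The law of $m^\circ$ is a mixture, with any weights, of $N_n$ distributions on $\mathcal Z$, where $\log N_n=o(n)$. Each of them is log-concave or has independent coordinates in some orthonormal basis of $\mathcal Z$.

When $c_2$ is half-Cauchy, I say that the prior has a *random effects term*, since $c_2\zeta$ is a prior of the kind used by Chamberlain and Imbens (2004).

The log-concave components include Gaussian, Bayesian lasso and elastic net priors on any subset of the instruments, however correlated. When the instruments are orthogonal or have been orthogonalized, the independent components include horseshoe, Student $t$, and spike-and-slab priors with any inclusion probability. The mixture can range over subsets of instruments and over fine grids of tuning parameters.

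**Theorem 2.** *Suppose Assumptions MI and H hold. Then Assumption FS holds, and Assumption R implies Assumption O. If the prior has a random effects term, Assumption R holds as well, so that all conclusions of Theorem 1 apply.*

## 4 Efficiency

Under Theorem 1(ii), the length of the credible interval is determined by $\mathcal I_n$.

**Theorem 3.** *Suppose Assumption MI holds.*

*(i) If Assumption H holds and the prior has a random effects term, then*
$$
n\sigma_0^2/\mathcal I_n\le\mathcal V_{\rm liml}+o_p(1).
$$
*Equality holds up to $o_p(1)$ only if $\big\|\hat\mu-\frac{\Xi}{\Xi+\alpha\omega_0}PX\big\|^2=o_p(n)$.*

*(ii) Suppose Assumption FS holds, and*
$$
\log\Pi(\|m-m_0\|^2\le\delta n)=o(n)\quad\text{for every }\delta>0. \tag{6}
$$
*Then Assumptions R and O hold, and $n\sigma_0^2/\mathcal I_n\overset p\to\sigma_0^2/\Xi$.*

By part (i), the posterior improves on LIML unless its first-stage fit reduces to the linear random effects fit. This does not contradict the optimality of LIML among rotation-invariant procedures (Chioda and Jansson, 2009), because the gain depends on the direction of $m_0$. The limit in part (ii) is the asymptotic variance of the infeasible estimator that uses $m_0$ as the instrument.

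One prior can satisfy both parts. Choose $1\le s_n\le k$ with $s_n\log(ek/s_n)=o(n)$. Draw a set of $s_n$ instruments uniformly, let $m^\circ$ be standard normal on their span, and include a random effects term. The resulting intervals are valid and asymptotically no longer than the LIML intervals for every sequence satisfying Assumption MI. Now suppose $m_0$ is within $o(\sqrt n)$ of the span of some $s_n$ instruments. Restricting attention to that set, to $c_2\le1/n$, and to $c_1$ of order $\sqrt{n/s_n}$ shows that the ball in (6) has prior mass at least $\binom{k}{s_n}^{-1}n^{-C}e^{-C(\delta)s_n}$. Hence part (ii) applies.

## 5 Inference without the overlap condition

Assumption O is the analog of replica symmetry in spin glass theory, and I do not expect it to hold for all priors. Priors with exponentially many well-separated modes are natural candidates for failure. The posterior may then be a random mixture of normal distributions, each based on a different fitted first stage, with weights that depend on the structural errors. One might expect this selection to make the posterior overconfident. In terms of second moments, it does not.

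**Theorem 4.** *Suppose Assumptions MI, FS and R hold. Let $\bar\beta_n$ and $V_n$ be the posterior mean and variance of $\beta$. The sequence $(\sqrt n(\bar\beta_n-\beta_0),\,nV_n)$ is tight, and every subsequential limit in distribution $(S,V)$ satisfies*
$$
E[S]=0\qquad\text{and}\qquad E[S^2]\le E[V]<\infty .
$$

Theorem 4 does not assert that credible intervals attain their nominal level. I leave that question open for priors that violate Assumption O.

## 6 Conclusion

The random effects likelihood belongs to a large family of integrated likelihoods that give valid inference when the first-stage coefficients are fixed. What these have in common is a free scale. Within the class of Assumption H, a researcher who includes a random effects term can otherwise choose the prior for predictive accuracy, with no asymptotic loss of coverage and no asymptotic loss of precision relative to LIML.

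The proofs rely on a normal homoscedastic structural error and on a concentration parameter of order $n$. Heteroscedastic structural errors and weak identification are left for future work.

# Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. For a matrix, $\|\cdot\|$ is the operator norm. $E_\xi$ is expectation given $X$. I use four standard facts.

- *Stein's lemma:* $E[u'F(u)]=E[\operatorname{div}F(u)]$ for $u\sim\mathcal N(0,I)$ and locally Lipschitz $F$ with $F$ and $\nabla F$ square integrable.
- *The entropy inequality:* $\int F\,dQ\le \mathrm{KL}(Q\|Q_0)+\log\int e^F\,dQ_0$ for probability measures $Q,Q_0$.
- *Anderson's inequality:* shifting a centered normal vector does not increase its probability of lying in a centered ball.
- *Prékopa's theorem:* convolutions of log-concave distributions are log-concave.

## A Auxiliary lemmata

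This section assumes E, R and FS, but allows $K_n=O(\sqrt n)$.

Double $C_0$ and halve $c_0$ once and for all, and let $\mathcal X_n$ be the set of $X$ satisfying the three inequalities in Assumptions E and R. Moving such an $X$ by $\eta\sqrt n$ changes $\|X\|$, $\|MX\|$ and each $\|X-m\|$ by a factor $1+O(\eta)$. Hence, for some small $\eta_0>0$, with probability approaching one $\mathcal X_n$ contains the ball of radius $\eta_0\sqrt n$ around $X$.

Let $\phi^*=(2\pi e\|X\|^2/n)^{-n/2}$, and define
$$
\mathcal G=\{(\mu,\omega)\in\mathcal Z\times(0,\infty):\phi_\omega(X-\mu)\ge e^{c_0n/2}\phi^*\},
$$
$$
J=\{\omega>0:\log\omega+1/(C_0\omega)\le1+\log C_0\}.
$$
The set $J$ is a compact interval that contains $[1/C_0,C_0]$.

**Lemma A.1.** *Uniformly over $X\in\mathcal X_n$:*

*(i) On $\mathcal G$, $\omega\in J$, $\|X-\mu\|\le e^{-c_0/2}\|X\|$, $\|\mu\|\le C\sqrt n$, and $\mu'X\ge cn$.*

*(ii) $f(X)\ge e^{c_0n}\phi^*/(Cn)$, and $\langle(1+\|\mu\|^4)1_{\mathcal G^c}\rangle\le e^{-cn}$.*

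*(iii) For every $\omega$, $\int1_{\mathcal G}\,\phi_\omega(X-\mu)\,\Pi(d\mu)\le Cnf(X)$.*

*(iv) For each $\delta>0$, with $G$-probability at least $1-e^{-c(\delta)n}$, $|\mu'(X-\mu)|\le\delta n$ and $\big|\|X-\mu\|^2/n-\omega\big|\le\delta$.*

*Moreover, for all $X\in\mathbb R^n$,*
$$
f(X)\ge e^{-C(n+\|X\|^2)}\qquad\text{and}\qquad\langle\|X-\mu\|^2\rangle\le C(n+\|X\|^2). \tag{7}
$$

*Proof.* We have $\sup_\omega\phi_\omega(X-\mu)=(\|X\|/\|X-\mu\|)^n\phi^*$ and $\|X-\mu\|\ge\|MX\|$. These give (i).

If $\|X-\mu\|\le\|X\|$, the supremum is attained in $J$, and $\log\phi_\omega(X-\mu)$ is $Cn$-Lipschitz in $\omega$ on $J$. Therefore
$$
\int\phi_\omega(X-\mu)w(\omega)\,d\omega\ge\sup_\omega\phi_\omega(X-\mu)/(Cn). \tag{8}
$$
This gives (iii). It also gives the bound on $f$ in (ii), because the remaining $\mu$ contribute at most one to $R_n$. The ratio $\phi_\omega(X-\mu)/f(X)$ is at most $Cne^{-c_0n/2}$ off $\mathcal G$, and at most $C^ne^{-c\|X-\mu\|^2}$ for all $\omega\in J$. The rest of (ii) follows.

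On $\mathcal G\cap\{\pm\mu'(X-\mu)>\delta n\}$, replacing $\mu$ by $(1\pm\eta)\mu$, for small fixed $\eta$, multiplies $\phi_\omega(X-\mu)$ by at least $e^{c(\delta)n}$. By Assumption FS, this set has $G$-probability at most $e^{CK_n-c(\delta)n}$. Moving $\omega$ by $\eta$ toward $\|X-\mu\|^2/n$ gives the other half of (iv).

Finally, (i) and (ii) at any one point of $\mathcal X_n$ imply $\Pi(\|\mu\|\le C\sqrt n)\ge C^{-n}$, which gives the first bound in (7). The second follows from Jensen's inequality and $\langle\exp(\|X-\mu\|^2/2\omega)\rangle\le C^n/f(X)$. ∎

Put $h=\sqrt n(\theta-\theta_0)$, $\vartheta=t\mu+\rho(X-\mu)$, and $\ell(h,\mu)=\phi_{s^2}(\xi-\vartheta)/\phi_1(\xi)$. Suppose $X\in\mathcal X_n$, $\mu\in\mathcal Z$, $\|\mu\|\le C\sqrt n$ and $\mu'X\ge cn$. Since $\vartheta'MX=\rho\|MX\|^2$ and $\vartheta'X=t\mu'X+\rho(X-\mu)'X$,
$$
\max(|\vartheta'MX|,|\vartheta'X|)\ge cn\|(t,\rho)\|,\qquad c\sqrt n\|(t,\rho)\|\le\|\vartheta\|\le C\sqrt n\|(t,\rho)\|. \tag{9}
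$$
Let $\Lambda$ be the prior times (3), divided by $n^{-3/2}\phi_1(\xi)f(X)\int_Jp(\theta_0,\omega)\,d\omega$. The posterior is $\Lambda$ normalized. On $\mathcal G$,
$$
d\Lambda=Q\,\ell(h,\mu)\,dh\,dG,\qquad Q=\frac{p(\theta,\omega)}{p(\theta_0,\omega)}\,\frac{d\Pi^q}{d\Pi}(\mu), \tag{10}
$$
where $\Pi^q$ is the law of $qm$. By Assumption FS, $|\log(d\Pi^q/d\Pi)|\le K_n|\log|q||$. Hence $|\log Q|\le C(1+\|h\|)$ for $\theta$ in a fixed neighborhood of $\theta_0$. If $K_n=o(\sqrt n)$, then $Q\to1$ uniformly for bounded $h$.

**Lemma A.2.** *(i) If $X\in\mathcal X_n$ and $\|\xi\|^2\le2n$, then $\int_{\|h\|\le1}Q\ell\,dh\ge c$ at every point of $\mathcal G$. In particular, $\Lambda$ has total mass at least $c/2$.*

*(ii) For every $H_n\to\infty$,*
$$
\int\big(1+n(\beta-\beta_0)^2\big)\,1\{\|h\|>H_n\text{ or }(\mu,\omega)\notin\mathcal G\}\,d\Lambda\overset p\to0 .
$$

*Proof.* We have
$$
\log\ell=(\vartheta'\xi-\|\vartheta\|^2/2)/s^2-n\log s+\|\xi\|^2(1-s^{-2})/2. \tag{11}
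$$
On $\|h\|\le1$, this is the sum of a term odd in $(h_1,h_2)$, a term linear in $h_3$, and a bounded remainder. Jensen's inequality gives (i).

For (ii), fix $X\in\mathcal X_n$ and a large constant $A$. Let $\mathcal A$ be the set of $\xi$ for which $|\xi'X|$, $|\xi'MX|$ and $|\|\xi\|^2-n|$ are all at most $A\sqrt n$. Then $\Pr(\xi\notin\mathcal A)\le C/A^2$, and $E_\xi[1_{\mathcal A}\ell]=\Pr(\vartheta+s\xi\in\mathcal A)$. I claim that on $\mathcal G$, for $\|h\|\ge CA$,
$$
\Pr(\vartheta+s\xi\in\mathcal A)\le C\exp(-c\min(\|h\|^2,n)). \tag{12}
$$
Let $\eta$ be a small constant. There are three cases.

- If $s\ge2$, Anderson's inequality bounds the probability by $\Pr(\|\xi\|^2\le n/2)$.
- If $s<2$ and $\|(h_1,h_2)\|\ge\eta\|h\|$, then by (9) one of the two linear statistics has mean at least $c\sqrt n\|h\|$ in absolute value. Its standard deviation is at most $C\sqrt n$.
- Otherwise $|h_3|\ge\|h\|/2$ and $\|\vartheta\|\le C\eta\|h\|$. Membership in $\mathcal A$ requires $|\|\vartheta+s\xi\|-\sqrt n|\le A$, and hence $|\|\xi\|-\sqrt n|\ge\|h\|/8$.

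Gaussian tail bounds give (12) in each case.

For large $|t|$, the same probability is at most $(C/|t|)^n$. Indeed, $\mathcal A$ lies in the ball of radius $\sqrt{2n}$, which has volume at most $C^n$. By (9), the $\mathcal N(\vartheta,s^2I)$ density on that ball is at most $(C/|t|)^n$ for every $s$.

Now bound $E_\xi[1_{\mathcal A}\Lambda(\cdot)]$ on four regions, using that the prior is proper.

1. Off $\mathcal G$, we have $E_\xi\ell=1$, and Lemma A.1(ii) gives the bound $e^{-cn}$.
2. On $\mathcal G$ with $|t|>t_1$, the bound is $C^n(C/t_1)^n$. This is at most $e^{-n}$ for a large constant $t_1$.
3. On $\mathcal G$ with $|t|\le t_1$ and $\|\theta-\theta_0\|>\eta$, $|q|$ is bounded away from zero, and it is bounded above because $B$ is compact. Lemma A.1(iii) and (12) give the bound $Cn^{5/2}e^{CK_n-cn}$.
4. On $\mathcal G$ with $\|\theta-\theta_0\|\le\eta$ and $\|h\|>H_n$, (10) and (12) bound the density in $h$ by $Ce^{C\|h\|-c\|h\|^2}$.

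The weight $n(\beta-\beta_0)^2$ is at most $Cn$ in the first three regions and $C\|h\|^2$ in the last. Apply Markov's inequality, and then let $A\to\infty$. ∎

**Lemma A.3.** *Let $\Sigma$ be the covariance matrix of $\mu$ under $G$. Assumption O is equivalent to $\operatorname{tr}\Sigma^2=o_p(n^2)$, and also to $\|\Sigma\|=o_p(n)$.*

*Proof.* By Lemma A.2, Assumption O is unchanged if $m$ is replaced by $\mu$, and we may restrict the draws to $\mathcal G$.

Let $F_n\subset\mathcal G^4$ be sets that depend only on $X$. The total mass of $\Lambda$ is $O_p(1)$, by Lemma A.2(ii) and $E_\xi\ell=1$. Lemma A.2(i) then shows that $G^{\otimes4}(F_n)$ is at most $O_p(1)$ times the posterior probability of $F_n$. Conversely, $E_\xi\ell^4$ is bounded on $\mathcal G$ for bounded $h$. By Hölder's inequality and Lemma A.2, $G^{\otimes4}(F_n)\overset p\to0$ therefore implies that the posterior probability of $F_n$ vanishes.

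Thus Assumption O is equivalent to the same statement for draws from $G$. Under $G$, the variable $(\mu^1-\mu^2)'(\mu^3-\mu^4)/n$ has second moment $4\operatorname{tr}\Sigma^2/n^2$. It is bounded on $\mathcal G^4$, and the complement contributes negligibly by Lemma A.1(ii). Finally, $\|\Sigma\|^2\le\operatorname{tr}\Sigma^2\le Cn\|\Sigma\|$ on $\mathcal X_n$. ∎

## B Proofs

**Proof of Lemma 1.** The map $(y,x)\mapsto(\xi,X)$ is linear, invertible and free of the parameters of (1). Under (1), $(\xi_i,X_i)$ has mean $(t\mu_i,\mu_i)$ and covariance $\tilde\Omega$. Conditioning on $X$ gives (3). The second factor of (3) integrates to one in $\xi$, and equals $\phi_1(\xi)$ at $\theta_0$. So the conditional expectation equals $\int\phi_\omega(X-\mu)\,\Pi^q(d\mu)\big/\int\phi_\omega(X-\mu)\,\Pi(d\mu)$, and Assumption FS gives the bound. ∎

**Proof of Theorem 1.** Part (i) follows from Lemma A.2.

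By Lemma A.1, $\hat\mu$ satisfies the conditions for (9) when $X\in\mathcal X_n$. Hence, with $D=(\hat\mu,\,X-\hat\mu)/\sqrt n$, the eigenvalues of $D'D$ lie in $[c,C]$. Since $n/\mathcal I_n$ is the $(1,1)$ element of $(D'D)^{-1}$, the bounds on $\mathcal I_n$ follow.

Now assume O. Fix $H$, let $\|h\|\le H$, and let $\tilde G$ be $G$ conditioned on $\mathcal G$. Consider the mixture of $\mathcal N(\vartheta(\mu),s^2I)$ over $\mu\sim\tilde G$. Its chi-squared divergence from $\mathcal N(\vartheta(\hat\mu),s^2I)$ is
$$
\iint\exp\Big(\frac{(t-\rho)^2}{s^2}(\mu^1-\hat\mu)'(\mu^2-\hat\mu)\Big)\,d\tilde G\,d\tilde G-1 .
$$
The exponent is bounded, and its mean is $o(1)$ by Lemma A.1(ii). The divergence is therefore at most $C_H\operatorname{tr}\Sigma^2/n^2+o(1)$, which is $o_p(1)$ by Lemma A.3. The $L^1$ distance is at most the square root of the divergence, so
$$
E_\xi\int_{\|h\|\le H}\Big|\int\ell(h,\mu)\,d\tilde G-\ell(h,\hat\mu)\Big|\,dh\overset p\to0 .
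$$
By (11), uniformly over $\|h\|\le H$, with $\bar h=(h_1,h_2)'$,
$$
\log\ell(h,\hat\mu)=\bar h'D'\xi-\tfrac12\bar h'D'D\bar h+h_3\frac{\|\xi\|^2-n}{\sqrt n}-h_3^2+o_p(1).
$$
Combine these two displays with (10), $Q\to1$ and Lemma A.2, and let $H\to\infty$. The posterior of $\bar h$ is then within $o_p(1)$ of $\mathcal N((D'D)^{-1}D'\xi,(D'D)^{-1})$ in total variation. By partitioned regression, the first marginal of this law is $\mathcal N(\sqrt n\,\tilde\mu'\xi/\mathcal I_n,\,n/\mathcal I_n)$.

Finally, $\sqrt n(\beta-\beta_0)=\sigma_0h_1/(1+\gamma_0\sigma_0h_1/\sqrt n)$. This function of $h_1$ converges to $\sigma_0h_1$, together with its derivative, uniformly on compact sets. That proves (5). The coverage statement follows from (5) and the exact conditional distribution of $\hat\beta_n$. ∎

**Proof of Proposition 1.** Appendix A applies with $K_n=b\sqrt n$. On $\mathcal G$, for bounded $h$, both $\|\mu\|$ and $\|\mu\|/q$ are below $n$. Hence $d\Pi^q/d\Pi=q^{-K_n}$, and $Q\to\exp(b\gamma_0\sigma_0h_1)$ uniformly. The proof of Theorem 1 goes through with this extra factor, which shifts the mean of $h_1$ by $b\gamma_0\sigma_0n/\mathcal I_n$. If $\gamma_0\neq0$, the ratio of this shift to the standard deviation is bounded away from zero. ∎

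**Proof of Theorem 2.** The logarithm of a half-Cauchy variable has density $1/(\pi\cosh l)$, whose logarithm is 1-Lipschitz. So Assumption FS holds with $K_n=2$.

*Relevance.* Suppose there is a random effects term. We have $R_n\phi^*\ge\int\phi_{\omega_0}(X-m)\,\Pi(dm)$. The event that $\|c_1m^\circ\|\le1$ and $1\le kc_2^2/(n\Xi)\le1+1/n$ has prior probability at least $n^{-C}$. Restrict the integral to this event and integrate out $\zeta$. This yields
$$
\frac2n\log R_n\ge\log\Big(1+\frac{\Xi}{\omega_0}\Big)-\alpha\log\Big(1+\frac{\Xi}{\alpha\omega_0}\Big)+o_p(1),
$$
where the second term is zero if $\alpha=0$. The limit is positive because $\alpha\log(1+\Xi/(\alpha\omega_0))$ is strictly increasing in $\alpha$.

It remains to show that R implies O. Dividing $y$ and $x$ by $\omega_0^{1/2}$ changes only constants, so take $\omega_0=1$.

*Step 1: reduction.* Let $j$ be the mixture index, and let $\chi=(j,\log c_1,\log c_2,\omega)$, omitting $c_2$ if it is zero. Let $f_\chi(X)$ be the marginal likelihood given $\chi$. Put $g=(\mu-X)/\omega$ and $g_\chi=\langle g\mid\chi\rangle=\nabla\log f_\chi$. With covariances taken under $G$,
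$$
\nabla g_\chi=\operatorname{cov}(g\mid\chi)-I/\omega,\qquad\nabla\langle g\rangle=\operatorname{cov}(g)-\langle1/\omega\rangle I .
$$
Stein's lemma applies to $\langle g\rangle$ by (7). Together with the law of total covariance, it gives
$$
E\langle u'g_\chi-\operatorname{tr}\nabla g_\chi\rangle=E\operatorname{tr}\operatorname{cov}(g_\chi).
$$
For $L\ge1$, let $\Delta_\chi$ be the sum of $(\lambda_i-L)_+$ over the eigenvalues $\lambda_i$ of $\nabla g_\chi$. Put $D_\chi=u'g_\chi-\operatorname{tr}\nabla g_\chi+\Delta_\chi$. Since $\|\operatorname{cov}(g\mid\chi)\|\le\Delta_\chi+L+C$,
$$
E\|\operatorname{cov}(g)\|\le E\langle D_\chi\rangle+L+C. \tag{13}
$$

*Step 2: $\chi$ carries little information.* Let $G_\chi$ be the law of $\chi$ under $G$. Let $Q_0$ be the product law under which $j$ and $\omega\in J$ are uniform, and $\log c_1,\log c_2$ are standard Cauchy. I show that
$$
E\,\mathrm{KL}(G_\chi\|Q_0)\le\log N_n+C\log n=o(n). \tag{14}
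$$
By the chain rule and convexity, it suffices to bound the average divergence of the continuous coordinates given $(j,m^\circ)$. Their conditional density is proportional to their prior density times $|\Gamma|^{-1/2}e^{-U/2}$, where
$$
\Gamma=\omega I+c_2^2P,\qquad U=(X-c_1m^\circ)'\Gamma^{-1}(X-c_1m^\circ).
$$
Moving each coordinate by at most $1/(n+\|X\|^2+U)$, with $\omega$ staying in $J$, changes this product by a bounded factor. Hence the conditional density is at most $C(n+\|X\|^2+U)^3$.

Also, $\langle\exp((U+|\log c_1|+|\log c_2|)/2)\rangle\le C^n/f(X)$. By (7) and Jensen's inequality, $\langle U+|\log c_1|+|\log c_2|\rangle\le C(n+\|X\|^2)$. A second use of Jensen's inequality bounds the average divergence by $C\log(n+\|X\|^2)$, which proves (14).

*Step 3: an exponential inequality.* Let $0<\lambda\le c/L$ and $\delta=L^{-1/2}+\lambda L^2$. I construct $A_\chi\ge0$ with $E\langle A_\chi\rangle\le Cn$ such that, for every fixed $\chi$,
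$$
E\exp(\lambda D_\chi-C\lambda\delta A_\chi)\le1. \tag{15}
$$

Suppose first that component $j$ is log-concave. Then $f_\chi$ is log-concave, so $-I/\omega\preceq\nabla g_\chi\preceq0$ and $\Delta_\chi=0$. The map $u\mapsto u-\lambda g_\chi(m_0+u)$ is injective, and changing variables gives
$$
E\big[\exp(\lambda u'g_\chi-\lambda^2\|g_\chi\|^2/2)\det(I-\lambda\nabla g_\chi)\big]\le1 .
$$
Since $\log\det(I-\lambda\nabla g_\chi)\ge-\lambda\operatorname{tr}\nabla g_\chi-C\lambda^2n$, (15) holds with $A_\chi=n+\|g_\chi\|^2$. By (7), these components contribute at most $Cn$ to $E\langle A_\chi\rangle$.

Suppose next that component $j$ has independent coordinates. Extend its basis to $\mathbb R^n$. Given $\chi$, the coordinates of $\mu$ are independent under the prior, with laws $\Pi_i$, say. Put
$$
\psi_i(v)=-\log\int e^{-(v-\mu_i)^2/2\omega}\,\Pi_i(d\mu_i)\ge0 .
$$
The $i$th coordinate of $g_\chi$ is $g_i=-\psi_i'(X_i)$, and its derivative satisfies $g_i'\ge-1/\omega$. By Jensen's inequality, $\langle(X_i-\mu_i)^2\mid\chi\rangle\le2\omega\psi_i(X_i)$. Hence $g_i^2+|g_i'|\le C(1+\psi_i(X_i))$, and so $\sqrt{1+\psi_i}$ is $C$-Lipschitz. With $A_i=1+\psi_i(m_{0i})$, it follows that
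$$
g_i^2+|g_i'|\le C_1(A_i+u_i^2),\qquad A_i\le C(1+\psi_i(X_i)+u_i^2).
$$
Set $A_\chi=\sum_iA_i$, so that $A_\chi\le C\{\|u\|^2+(C_2n-\log f_\chi)\}$. For large $C_2$, the term in parentheses is non-negative for every $\chi$. Since $\langle-\log f_\chi\rangle\le-\log f$, (7) shows that these components also contribute at most $Cn$ to $E\langle A_\chi\rangle$.

Now $D_\chi=\sum_iY_i$, where the $Y_i=u_ig_i-\min(g_i',L)$ are independent. By Stein's lemma, $EY_i=E(g_i'-L)_+$. If $A_i\le L/(2C_1)$, this is at most $E(C_1u_i^2-L/2)_+\le C/\sqrt L$. Otherwise it is at most $E[u_ig_i]+1/\omega\le C\sqrt{A_i}$. In both cases $EY_i\le CA_i/\sqrt L$.

Furthermore, $|Y_i|\le C(\sqrt{A_i}|u_i|+u_i^2+L)$. If $\lambda^2A_i\le1$, then
$$
\log Ee^{\lambda Y_i}\le\lambda EY_i+\lambda^2E[Y_i^2e^{\lambda|Y_i|}]\le C\lambda\delta A_i .
$$
If $\lambda^2A_i>1$, direct integration gives $\log Ee^{\lambda|Y_i|}\le C(1+\lambda^2A_i)\le2C\lambda\delta A_i$. Summing over $i$ proves (15).

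*Step 4: conclusion.* Apply the entropy inequality to $G_\chi$, $Q_0$ and the exponent in (15), and take expectations. By (14), (15) and Jensen's inequality,
$$
E\langle D_\chi\rangle\le o(n)/\lambda+C\delta n .
$$
Let $n\to\infty$, then $\lambda\to0$, then $L\to\infty$. By (13), $\|\operatorname{cov}(g)\|=o_p(n)$.

In particular, $X'Mg/n=-\|MX\|^2/(n\omega)$ has $G$-variance $o_p(1)$, and so does $\omega$. Since $\mu=X+\omega g$, Lemma A.1(i)–(ii) gives $\|\Sigma\|=o_p(n)$. Lemma A.3 completes the proof. ∎

**Proof of Theorem 3.** *Part (i).* I first show that $\langle\omega\rangle\le\omega_0+o_p(1)$. Put $v=c_2^2$. The marginal likelihood of $X$ given $(\omega,v)$ has the form
$$
\omega^{-(n-k)/2}\,e^{-\|MX\|^2/2\omega}\,F(\omega+v),
$$
where $F(\omega+v)$ is proportional to the density of $PX$.

For $v\le v'\le2/n$, we have $F(\omega+v)\le(1+v'/\omega)^{k/2}F(\omega+v')\le CF(\omega+v')$. Comparing the prior masses of $[0,n^{-2}]$ and $[1/n,2/n]$ gives $G(v\le n^{-2})\le Cn^{-1/2}$.

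On the set where $v>n^{-2}$ and $\omega>\omega_0+2\delta$, apply the shift $(\omega,v)\mapsto(\omega-\delta,v+\delta)$. It leaves $F$ unchanged and lowers the prior density by a factor of at most $Cn$. Since $\|MX\|^2/(n-k)\overset p\to\omega_0$, it raises the remaining factor by at least $e^{c(\delta)n}$ with probability approaching one. So this set has vanishing $G$-probability, which proves the claim.

Put $A_1=\|MX\|^2/n$, $A_2=\|PX\|^2/n$, $z=r'PX/n$ and $d=\|Pr-(z/A_2)PX\|^2/n$. Since $Mr=MX$, (4) becomes
$$
\frac{\mathcal I_n}{n}=A_1+A_2-\frac{(A_1+z)^2}{A_1+z^2/A_2+d}. \tag{16}
$$
Here $A_1\overset p\to(1-\alpha)\omega_0$ and $A_2\overset p\to\Xi+\alpha\omega_0$. By Lemma A.1(ii) and (iv), $A_1+z=X'r/n=\langle\omega\rangle+o_p(1)$. Hence $A_1+z$ is bounded away from zero, and $z\le\alpha\omega_0+o_p(1)$.

The fraction in (16) is strictly decreasing in $d$. At $d=0$, it is strictly increasing in $z\in(-A_1,A_2)$. So, up to $o_p(1)$, (16) is at least its value at $d=0$ and $z=\alpha\omega_0$. That value converges to
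$$
\frac{(1-\alpha)\Xi^2}{(1-\alpha)\Xi+\alpha\omega_0}=\frac{\sigma_0^2}{\mathcal V_{\rm liml}} .
$$
Equality requires $d\overset p\to0$ and $z\overset p\to\alpha\omega_0$. Since $\hat\mu=PX-Pr$, this gives the stated condition.

*Part (ii).* If $\|\mu-m_0\|^2\le\delta n$ with $\delta$ small, then with probability approaching one, $\|X-\mu\|\le\|X\|$ and $\phi_{\omega_0}(X-\mu)\ge e^{-C\sqrt\delta n}\phi_{\omega_0}(u)$. Also $n^{-1}\log(\phi_{\omega_0}(u)/\phi^*)\overset p\to\frac12\log(1+\Xi/\omega_0)$. With (6) this gives Assumption R. With (8), since $\delta$ is arbitrary, it gives $f(X)\ge e^{-o_p(n)}\phi_{\omega_0}(u)$.

Fix $\delta>0$. Let $\mathcal T$ be the event that both $\|MX\|^2/(n-k)$ and $\|X-m_0\|^2/n$ are within $\delta/8$ of $\omega_0$. Its probability tends to one. Consider instead $X\sim\mathcal N(\mu,\omega I)$ with $\mu\in\mathcal Z$, $\omega\in J$ and $\|\mu-m_0\|^2>\delta n$. Then $\mathcal T$ has probability at most $e^{-c(\delta)n}$: use the first statistic if $|\omega-\omega_0|>\delta/4$, and the second otherwise. By Fubini's theorem,
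$$
E\Big[1_{\mathcal T}\;G(\|\mu-m_0\|^2>\delta n)\,\frac{f(X)}{\phi_{\omega_0}(u)}\Big]\le e^{-c(\delta)n}.
$$
With Lemma A.1, this gives $\langle\|\mu-m_0\|^2\rangle=o_p(n)$. Assumption O follows from Lemma A.3. Finally, $\|r-u\|^2=o_p(n)$, so (4) gives $\mathcal I_n/n\overset p\to\Xi$. ∎

**Proof of Theorem 4.** Take $\omega_0=1$ as before. In this proof, a dot denotes the inner product divided by $n$. Put
$$
\tau=X\cdot X,\qquad g=(\mu-X)/\omega,\qquad\nu=g-(g\cdot X/\tau)X .
$$
Let $\kappa(X)=\min\{1,\operatorname{dist}(X,\mathcal X_n^c)/(\eta_0\sqrt n)\}$. This cutoff vanishes off $\mathcal X_n$, equals one with probability approaching one, and has gradient of norm $O(n^{-1/2})$.

Let $G^*$ be $G$ restricted to the fixed ball $\|\mu\|\le C\sqrt n$ of Lemma A.1(i), reweighted by $1/\omega$, and normalized. For $X\in\mathcal X_n$, $g\cdot g$ is bounded under $G^*$. By Lemma A.1, for each small $\delta$, outside a set of $G^*$-probability $e^{-c(\delta)n}$,
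$$
|g\cdot X+1|\le\delta,\qquad|g\cdot g-1/\omega|\le\delta,\qquad|\nu\cdot MX|\ge c. \tag{17}
$$
The last bound holds because $\nu\cdot MX=-(MX\cdot MX)(1/\omega+g\cdot X/\tau)$ and $\omega\le e^{-c_0}\tau+\delta$.

Let $E^*$ denote expectation over $(a,\mu,\omega)$, with $a\in\mathbb R$, under the probability measure proportional to $W\,da\,dG^*$, where
$$
W=\exp\big(a\,\nu'\xi/\sqrt n-a^2\,\nu\cdot\nu/2-a^4/n\big).
$$
Write $\bar a=E^*a$, $\bar\nu=E^*\nu$ and $d=E^*[a\nu]-\bar a\bar\nu$.

*Step 1: moments.* Fix $X\in\mathcal X_n$. Jensen's inequality gives $\int_{-1}^1W\,da\ge c$, so the normalizing constant of $E^*$ is at least $c$. Let $\xi_1$ and $\sqrt n\,\nu_1$ be the coordinates of $\xi$ and $\nu$ along $MX$. Then
$$
E_\xi[W\mid\xi_1]=\exp(a\nu_1\xi_1-a^2\nu_1^2/2-a^4/n).
$$
Put $T=\iint e^{\eta a^2}W\,da\,dG^*$ for a small constant $\eta$. Where (17) holds, $|\nu_1|\ge c$, and the contribution to $E_\xi[T\mid\xi_1]$ is at most $Ce^{\xi_1^2}$. The exceptional set contributes at most $Cn\exp(\xi_1^2/2+\eta^2n-cn)$. Thus $E_\xi[T\mid\xi_1]\le Ce^{\xi_1^2}$, and $\log_+T$ has bounded moments of all orders.

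Since $E^*e^{\eta a^2}\le CT$, each $E^*|a|^i$ also has bounded moments of all orders. In addition, for any $F(X,\mu,\omega)\ge0$,
$$
E_\xi E^*[F\,1\{|a|\le A\}]\le CA\int F\,dG^* .
$$
So a bounded function that vanishes in probability under $G^*$ also vanishes in mean under $E^*$, even after multiplication by a power of $a$. I use these facts below without further comment.

*Step 2: approximating the posterior.* On $\mathcal G$, change variables from $(h_1,h_2)$ to $a=(h_1-h_2)\omega$ and $b=h_1+a\,g\cdot X/\tau$. Then $dh_1\,dh_2=da\,db/\omega$ and $\sqrt n\,\vartheta=a\nu+bX$, with $\nu'X=0$.

For bounded $h$, we may replace $Q$ by one in (10), drop the divisor $s^2$ in the first term of (11), and insert the factor $e^{-a^4/n}$. The total error is $o_p(1)$ in $L^1(dh\,dG)$, since $\vartheta'\xi$ is normal with bounded variance. In the resulting measure $h_3$ factors out, and $b\sim\mathcal N(X'\xi/(\tau\sqrt n),1/\tau)$ is independent of $(a,\mu,\omega)$, which has law $E^*$.

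By (17), $h_1=b+a/\tau+o_p(1)$. Lemma A.2 and Step 1 control the tails of both measures, including second moments. Therefore $(\sqrt n(\bar\beta_n-\beta_0),nV_n)=(S_n^*,V_n^*)+o_p(1)$, where
$$
S_n^*=\frac{\sigma_0}{\tau}\Big(\frac{X'\xi}{\sqrt n}+\bar a\Big),\qquad V_n^*=\frac{\sigma_0^2}{\tau^2}\big(\tau+E^*a^2-\bar a^2\big).
$$
On $\mathcal X_n$ these variables have bounded moments of all orders, and $S_n^*$ is odd in $\xi$. Given $X$, $\bar a$ is independent of $X'\xi$. Since $\tau$ converges in probability to a positive constant, it remains to prove
$$
\liminf_nE\big[\kappa\,(E^*a^2-2\bar a^2)\big]\ge0. \tag{18}
$$

*Step 3: a slowly varying weight.* Put $z=m_0\cdot\nu$ and $\bar z=\int z\,dG^*$. Stein's lemma in the direction $m_0$ gives
$$
E\operatorname{var}_{G^*}(m_0'g)=E\Big[m_0'u\int m_0'g\,dG^*\Big]+\|m_0\|^2\,E\int\omega^{-1}dG^*=O(n^{3/2}).
$$
With (17), this shows that $\operatorname{var}_{G^*}(z)\overset p\to0$.

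On $\mathcal X_n$, the Jacobian of $\nu$ in $X$ is $-(1/\omega+g\cdot X/\tau)I$ plus a bounded matrix of rank one. Hence $\nabla\bar z=\operatorname{cov}_{G^*}(z,g)+O(n^{-1/2})$. For any bounded Lipschitz function $\psi$, the weight $\Psi=\kappa\,\psi(\bar z)$ therefore satisfies $E\|\nabla\Psi\|^2=o(n)$. Write $F_1\simeq F_2$ if $E[\Psi(F_1-F_2)]\to0$ for every such $\Psi$.

*Step 4: integration by parts in $X$.* For integers $i,j\ge0$, apply Stein's lemma in $u$ to the vector field $\Psi\,\bar a^{\,j}E^*[a^i\nu]/n$. The terms are as follows.

- Since $\nu'X=0$, we have $\nu\cdot u=-z$. By Step 3, $z$ may be replaced by $\bar z$, and the term with $\nabla\Psi$ vanishes.
- The gradient in $X$ of $\log(W\phi_\omega(X-\mu))$ is $g$ plus a vector of norm at most $C(1+a^2)(1+\|\xi\|/\sqrt n)$. The latter contributes $O(n^{-1/2})$.
- By (17), $n^{-1}\operatorname{div}\nu+\nu\cdot g$ vanishes in $G^*$-probability. Its two terms are close to $-1/\omega+1/\tau$ and $1/\omega-1/\tau$.
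- The field is orthogonal to $X$, so $g$ may be replaced by $\nu$ in the remaining inner products.

The result is
$$
\bar z\,\bar a^{\,j}E^*[a^i]\simeq E^*[a^i\nu]\cdot\big(\bar a^{\,j}\bar\nu-j\,\bar a^{\,j-1}d\big). \tag{19}
$$
The case $(i,j)=(0,0)$ reads $\bar z\simeq\bar\nu\cdot\bar\nu$. By (17), there is a constant $c_*>0$ such that $\bar\nu\cdot\bar\nu\ge3c_*$ with probability approaching one. Take $\psi\ge0$ equal to one below $c_*$ and zero above $2c_*$. Then $E\Psi\to0$, so $\bar z>c_*$ with probability approaching one.

The cases $(2,0)$, $(1,1)$ and $(0,2)$ of (19) are
$$
\bar z\,E^*a^2\simeq E^*[a^2\nu]\cdot\bar\nu,\qquad\bar z\,\bar a^2\simeq\bar a^2\,\bar\nu\cdot\bar\nu-d\cdot d,\qquad\bar z\,\bar a^2\simeq\bar a^2\,\bar\nu\cdot\bar\nu-2\bar a\,\bar\nu\cdot d. \tag{20}
$$

*Step 5: integration by parts in $\xi$.* Since $\int\partial_aW\,da=0$,
$$
\bar\nu'\xi/\sqrt n=E^*[a\,\nu\cdot\nu]+4E^*[a^3]/n .
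$$
Direct differentiation gives
$$
n^{-1/2}\operatorname{div}_\xi(\bar a\bar\nu)=\bar a\,E^*[a\,\nu\cdot\nu]+E^*[a^2\nu]\cdot\bar\nu-2\bar a\,E^*[a\nu]\cdot\bar\nu .
$$
Stein's lemma in $\xi$ therefore yields
$$
E^*[a^2\nu]\cdot\bar\nu\simeq2\bar a^2\,\bar\nu\cdot\bar\nu+2\bar a\,\bar\nu\cdot d. \tag{21}
$$
The last two relations in (20) give $\bar a^2\,\bar\nu\cdot\bar\nu\simeq\bar z\bar a^2+d\cdot d$ and $2\bar a\,\bar\nu\cdot d\simeq d\cdot d$. Substituting these and the first relation in (20) into (21),
$$
\bar z\,(E^*a^2-2\bar a^2)\simeq3\,d\cdot d .
$$
The right side is non-negative. Take $\psi(\bar z)=1/\max(\bar z,c_*)$. Then $\Psi\bar z$ is bounded and equals $\kappa$ with probability approaching one. This proves (18). ∎
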